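\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vv}[1]{\mathbf{#1}}

\begin{document}

\title{The Optimal Rate of Trust-region Boosting\\ on Nonsmooth Convex Losses is $T^{-5/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trust-region boosting obtains each learner by minimizing a quadratic model of the loss inside a bounded region. It applies to losses that have no useful Hessian, such as the absolute error, but it has not been known to be faster than gradient boosting on them. We determine its optimal rate for learners that are linear in features of norm at most one. For every convex $G$-Lipschitz loss, we give a choice of quadratic models under which $T$ rounds come within $O(GB/T^{5/2})$ of the training loss of every predictor of norm at most $B$. The bound needs no smoothness and does not depend on the sample size or the dimension. Hinge-loss and quantile regression problems are therefore solved to accuracy $\varepsilon$ by $O(\varepsilon^{-2/5})$ trust-region subproblems, whereas the best dimension-free bound we know in the literature is $\widetilde O(\varepsilon^{-2/3})$. We prove that no deterministic choice of models and radii improves the rate by more than a constant factor. We also prove that the rate becomes polynomially worse if either the instance-wise curvature or the trust region is removed.
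\end{abstract}

\section{Introduction}
Gradient Boosting Machines (GBMs) fit each new learner to a local model of the loss. First-order GBMs use a linear model \citep{friedman2001}. Second-order GBMs use a quadratic one \citep{friedman2000,chen2016} and often perform better \citep{sigrist2021}, but they need a positive Hessian. This excludes the absolute error (MAE), the hinge loss and the quantile loss. TRBoost \citep{luo2022} removes the restriction by minimizing the quadratic model inside a trust region, so that the quadratic coefficients may vanish or may be replaced by approximations.

It has remained unclear whether the trust region also brings speed. For MAE, \citet{luo2022} state the first-order rate $O(1/T)$, and they conclude that the quadratic term is of secondary importance. They close by suggesting that convexity might be used to converge faster, so that a few strong learners would be enough. This leads to a precise question. If the coefficients and the radius may be chosen freely in every round, how small can the loss be after $T$ rounds?

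We answer this question for base learners that are linear in a bounded feature map. These include linear models, splines, kernel machines and forests with fixed partitions. The optimal rate is $T^{-5/2}$. The algorithm that attains it gives an artificial curvature to the instances that the next step could carry across a kink of the loss. The trust region tells us in advance which instances these are. The resulting error is of order $\Delta/T^2$, where $\Delta$ is the radius, and a radius of order $T^{-1/2}$ turns out to be large enough.

Our contributions are the following.
\begin{itemize}
\item We give a trust-region boosting algorithm whose excess loss is $O(GB/T^{5/2})$ for every convex $G$-Lipschitz loss and every comparator of norm $B$ (Theorem~\ref{thm.upper}).
\item We prove a matching lower bound for MAE. It holds for every deterministic choice of linear coefficients, nonnegative curvatures, penalties and radii (Theorem~\ref{thm.lower}).
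\item We show that both ingredients are necessary. The error is $\Omega(T^{-2})$ without a trust region or penalty, and $\Omega(T^{-3/2})$ when all instances receive the same curvature (Theorem~\ref{thm.both}).
\item We deduce the optimal rate $T^{-5}$ for ridge-regularized objectives, and a procedure that fits data of margin $\gamma$ in parallel time $\widetilde O(\gamma^{-2/5})$ (Corollaries~\ref{cor.ridge} and~\ref{cor.parallel}).
\end{itemize}

\section{Backgrounds}
\subsection{Gradient Boosting and Related Work}
Convergence of boosting on convex losses has been studied by \citet{grubb2011} and \citet{sun2014}, among others. The rate $O(1/T^2)$ was obtained by \citet{lu2020} for smooth losses, using momentum, and by \citet{zozoulenko2026} for losses with Lipschitz Hessians, using regularized Newton steps. \citet{chowdhary2026} analyze a trust-region GBM based on variable projection. These works allow weak learners, whereas we fit each learner exactly. The two $O(1/T^2)$ results require smoothness, which we do not assume.

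In our setting a round amounts to solving linear systems, so the closest results come from optimization. Smoothing \citep{nesterov2005} reaches accuracy $\varepsilon$ on a nonsmooth loss in $O(1/\varepsilon)$ gradient steps. \citet{bullins2020} lowered the exponent to $4/5$ with higher-order steps, for problems that include a support vector machine. The ball acceleration of \citet{carmon2020}, applied to a smoothed loss, needs $\widetilde O(\varepsilon^{-2/3})$ linear systems. To our knowledge this is the best published bound that is free of the sample size $n$ and the dimension $d$. Bounds that depend on them include $\widetilde O(\sqrt d)$ systems for interior point methods \citep{lee2014}, and about $n^{1/3}\varepsilon^{-2/3}$ or $d^{1/3}\varepsilon^{-2/3}$ systems for $\ell_\infty$ regression with relative error $\varepsilon$ \citep{ene2019,jambulapati2022}. The lower bounds of \citet{carmon2020} and \citet{adil2024} concern ball and proximal oracles for a general convex function. They do not apply here, because a booster can change the model of each instance separately.

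Our proofs build on several known ideas. The slopes are chosen by optimistic online learning \citep{rakhlin2013} with an adaptive regularizer \citep{mcmahan2010}. The invariant $PQ\ge\bar\alpha^2$ below plays the role of the step size condition of \citet{chambolle2011}. The inequality $|X|\le X^2/(2Q)+Q/2$ is the basis of reweighted least squares. Long steps are counted as in \citet{monteiro2013} and \citet{carmon2020}. The lower bounds use a resisting oracle \citep{nemirovski1983} and the vertex argument of \citet{beck1981}.

\subsection{Trust-region Method}
Throughout, $\|\cdot\|$ is the Euclidean norm. We use the convex case of the standard optimality conditions \citep{more1983}.

\begin{theorem}
\label{thm.kkt}
Let $\vv H$ be positive definite. A vector $\vv p$ with $\|\vv p\|\le\Delta$ minimizes $\ip{\vv g}{\vv p}+\frac12\ip{\vv p}{\vv H\vv p}$ over the ball of radius $\Delta$ if and only if there is a multiplier $\kappa\ge0$ with $(\vv H+\kappa\vv I)\vv p=-\vv g$, where $\kappa=0$ unless $\|\vv p\|=\Delta$.
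\end{theorem}

\section{Trust-region Boosting for Nonsmooth Losses}
\subsection{General Formulation}
\textbf{Objective.} We are given instances $(\vv x_i,y_i)$, $i=1,\dots,n$, with feature vectors $\phi_i=\phi(\vv x_i)\in\R^d$ such that $\|\phi_i\|\le1$. A learner is a function $\vv x\mapsto\ip{\theta}{\phi(\vv x)}$. Each loss $l_i=l(y_i,\cdot):\R\to\R$ is convex and $G$-Lipschitz, and the objective is
\[
\cL(\theta)=\frac1n\sum_{i=1}^n l_i(\ip{\theta}{\phi_i}).
\]
We compare the output with an arbitrary $\theta^*$ satisfying $\|\theta^*\|\le B$.

\medskip\noindent\textbf{Subproblem.} One round fits one learner $\vv p$ by solving
\begin{equation}
\label{e.sub}
\min_{\|\vv p\|\le\Delta}\ \frac1n\sum_{i=1}^n\Big(g_i\ip{\vv p}{\phi_i}+\frac12 b_i\ip{\vv p}{\phi_i}^2\Big)+\frac\beta2\|\vv p\|^2 ,
\end{equation}
where $g_i\in\R$, $b_i\ge0$, $\beta>0$ and $0<\Delta\le\infty$. The constraint ensures that no prediction changes by more than $\Delta$. When $\phi$ lists the leaf indicators of a tree and $\Delta=\infty$, the solution has the form of the leaf values of XGBoost and TRBoost.

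\begin{definition}
A \emph{trust-region booster} is a deterministic procedure that knows the losses, $G$, $B$ and $T$, but not the features. In each round $t=1,\dots,T$ it chooses $(g_i)$, $(b_i)$, $\beta$ and $\Delta$ in any way, and it receives the solution $\vv p_t$ of \eqref{e.sub} together with the fitted values $\ip{\vv p_t}{\phi_i}$. It outputs a linear combination of $\vv p_1,\dots,\vv p_T$.
\end{definition}

\subsection{Construction of the Quadratic Models}
\label{sec.models}
\textbf{Decomposition into Kinks.} Interpolate $l_i$ linearly on a grid in $[-B,B]$ that contains the endpoints and has spacing at most $BT^{-5/2}$. Continue the interpolant with slope $-G$ to the left and slope $G$ to the right. The result is convex and has the form
\begin{equation}
\label{e.kinks}
\tilde l_i(x)=\mathrm{const}+\sum_j\nu_{ij}|x-c_{ij}|,\qquad \nu_{ij}\ge0,\quad\sum_j\nu_{ij}=G,\quad |c_{ij}|\le B .
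\end{equation}
It satisfies
\begin{equation}
\label{e.approx}
\tilde l_i\ge l_i\ \text{ on }\R,\qquad \tilde l_i\le l_i+GBT^{-5/2}\ \text{ on }[-B,B].
\end{equation}
For the absolute, hinge and quantile losses, \eqref{e.kinks} and \eqref{e.approx} can be met with at most three kinks.

\medskip\noindent\textbf{Levels and Weights.} The algorithm keeps a \emph{level} $k$, which starts at $4$, and uses
\[
\bar\alpha_k=\frac{k(k+1)}2,\qquad \mu_k=\frac{12}{k^2}.
\]
Round $t$ receives a weight $\alpha_t\in(0,\bar\alpha_k]$, which is known only after the subproblem is solved. The round is \emph{full} if $\alpha_t=\bar\alpha_k$, and then $k$ increases by one. Otherwise it is \emph{damped}, and $k$ is unchanged.

\medskip\noindent\textbf{Model of One Kink.} The radius $\Delta$ is the same in all rounds. Let $\theta_t$ be the sum of the first $t$ learners. The \emph{position} of kink $(i,j)$ is
\[
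s_t=\big(\ip{\theta_t}{\phi_i}-c_{ij}\big)/\Delta ,
\]
so that $|s_t-s_{t-1}|\le1$. Each kink stores four numbers, initially $X=Z=0$ and $P=Q=10$. At the start of round $t$ it sets $\hat s=Z/P$ and chooses an affine substitute
\[
v_t(s)=u+h\,(s-\hat s)
\]
for the derivative of $|s|$. There are two cases.
\begin{enumerate}[(a)]
\item The kink is \emph{near} if $|s_{t-1}|\le2$. Then $h=P/\bar\alpha_k$, and $u$ and $r>0$ are defined by
\begin{equation}
\label{e.near}
u=\frac{X+\bar\alpha_k\hat s}{Q+\bar\alpha_kr},\qquad r\,(1-|u|)=\mu_k .
\end{equation}
Eliminating $u$ gives a quadratic equation in $r$ with leading coefficient $\bar\alpha_k$ and constant term $-\mu_kQ$, so there is exactly one positive root.
\item The kink is \emph{far} if $|s_{t-1}|>2$. Then $h=0$, $r=|s_{t-1}|-1$ and $u=\operatorname{sgn}(s_{t-1})(1-\mu_k/r)$.
\end{enumerate}
In the far case $\mu_k<1<r$. Hence $1-|u|=\mu_k/r$ in both cases.

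\medskip\noindent\textbf{Update Strategy.} Once $s_t$ and $\alpha_t$ are known, the kink sets
\begin{equation}
\label{e.update}
\begin{aligned}
X&\leftarrow X+\alpha_ts_t, &\qquad Q&\leftarrow Q+\begin{cases}\alpha_tr&\text{if near},\\ \alpha_t|s_t|&\text{if far},\end{cases}\\
Z&\leftarrow Z+\alpha_th\,(s_t-\hat s), & P&\leftarrow P+\alpha_t(1-|u|)/3 .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Algorithm.} Algorithm~\ref{alg.main} adds up the models of the kinks of each instance and solves \eqref{e.sub}. The multiplier $\kappa_t$ is zero if $\|\vv p_t\|<\Delta$. Otherwise it can be found from the fitted values by taking the inner product of the optimality condition with $\vv p_t$. The algorithm is therefore a trust-region booster.

\begin{algorithm}[ht]
\caption{Trust-region boosting for convex Lipschitz losses}
\label{alg.main}
\begin{algorithmic}[1]
\State Set $\Delta=4B/\sqrt T$, $\lambda=344\,G\sqrt T/B$, $\theta_0=\vv 0$, $k=4$, and initialize all kinks;
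\For{$t=1,\dots,T$}
\State Let every kink $(i,j)$ choose its function $v^{ij}_t$, with slope $h^{ij}_t$;
\State Set $g_i=\sum_j\nu_{ij}v_t^{ij}(s^{ij}_{t-1})$, $\ b_i=\sum_j\nu_{ij}h_t^{ij}/\Delta$, $\ \beta=\lambda/\bar\alpha_k$;
\State Solve \eqref{e.sub} to obtain $\vv p_t$ and its multiplier $\kappa_t$;
\State Set $\theta_t=\theta_{t-1}+\vv p_t$ and $\alpha_t=\lambda/(\beta+\kappa_t)$;
\State Update every kink by \eqref{e.update};
\State If $\alpha_t=\bar\alpha_k$, set $k\leftarrow k+1$;
\EndFor
\State Output $\bar\theta=\sum_t\alpha_t\theta_t/\sum_t\alpha_t$.
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Comparison with TRBoost.} There are three differences.
\begin{enumerate}[(1)]
\item \textbf{Approximation model}: $g_i$ and $b_i$ depend on the history of instance $i$. For MAE, $b_i$ is positive when the prediction is close to a kink and zero otherwise.
\item \textbf{Trust region}: the region is a ball of fixed radius, and its multiplier determines the weight of the round.
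\item \textbf{Boosting strategy}: no learner is rejected, and the output is a weighted average of the partial sums. The loss need not decrease in every round.
\end{enumerate}

\section{Theoretical Analysis}
We first prove the rate and then show that it is optimal. After that we discuss the separate roles of the Hessian and the trust region, and give two applications. We have not optimized the constants.

\subsection{Convergence Analysis}
\begin{theorem}[Convergence rate]
\label{thm.upper}
For every $T\ge1$ and every $\theta^*$ with $\|\theta^*\|\le B$, the output of Algorithm~\ref{alg.main} satisfies
\[
\cL(\bar\theta)-\cL(\theta^*)\le 2\cdot10^4\,\frac{GB}{T^{5/2}} .
\]
\end{theorem}

\subsubsection{One-kink Case}
The next lemma concerns a single kink and assumes nothing about how its positions are generated. The weights grow quadratically with the level, yet the error grows by only a constant per round.

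\begin{lemma}
\label{lem.kink}
Let $s_0,\dots,s_T$ satisfy $|s_t-s_{t-1}|\le1$, and let each $\alpha_t$ lie in $(0,\bar\alpha_k]$, where $k$ is the level in round $t$. Put $A=\sum_t\alpha_t$. Then
\[
\Big|\sum_{t=1}^T\alpha_tv_t(s_t)\Big|\le A+30
\qquad\text{and}\qquad
\sum_{t=1}^T\alpha_tv_t(s_t)\,s_t\ge\Big|\sum_{t=1}^T\alpha_ts_t\Big|-28\,T .
\]
\end{lemma}

\begin{proof}
Within a round we write $s=s_t$, $v=v_t(s_t)$, $\alpha=\alpha_t$, $\bar\alpha=\bar\alpha_k$, $\mu=\mu_k$ and $\rho=\alpha/\bar\alpha\in(0,1]$. Primes denote values after the update.

\emph{Step 1: $PQ\ge\bar\alpha_k^2$ at the start of every round.} This holds initially, because $\bar\alpha_4=10$. In both cases $P'-P=\alpha\mu/(3r)$ and $Q'-Q\ge\alpha r$, since a far kink has $|s|\ge r$. By the Cauchy--Schwarz inequality,
\[
\sqrt{P'Q'}\ge\sqrt{PQ}+\sqrt{(P'-P)(Q'-Q)}\ge\sqrt{PQ}+\frac{2\alpha}k .
\]
Thus a damped round preserves the claim. So does a full round, because $\bar\alpha_k(1+2/k)=\bar\alpha_{k+1}$.

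\emph{Step 2: the first inequality.} In a far round $Z'=Z$. In a near round $|s|\le3$ and $Z'=(1-\rho)Z+\rho Ps$. Since $P$ increases, $|Z|\le3P$ always holds. By \eqref{e.update}, the final values satisfy $\sum\alpha v=\sum\alpha u+Z$ and $\sum\alpha|u|=A-3(P-10)$. Hence $|\sum\alpha v|\le A+30$.

\emph{Step 3: a potential function.} Define
\[
\Psi=\frac{X^2}{2Q}+\frac Q2+\frac{Z^2}{2P}.
\]
We claim that every round satisfies
\begin{equation}
\label{e.pot}
\Psi'-\Psi\le\alpha vs+3\alpha\mu .
\end{equation}

In a far round, $s$ has the sign of $s_{t-1}$, and $|s|\le r+2\le3r$. By Cauchy--Schwarz, $(X+\alpha s)^2/(Q+\alpha|s|)\le X^2/Q+\alpha|s|$. The last term of $\Psi$ does not increase. Therefore
\[
\Psi'-\Psi\le\alpha|s|=\alpha vs+\alpha\mu|s|/r\le\alpha vs+3\alpha\mu .
\]

In a near round, put $\delta=s-\hat s$, $e=X-Qu$ and $e'=X'-Q'u$. By \eqref{e.near}, $e=\bar\alpha(ru-\hat s)$. Hence
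\[
e'=e+\alpha(s-ru)=(1-\rho)e+\rho\bar\alpha\delta ,
\]
and convexity gives $e'^2\le e^2+\rho\bar\alpha^2\delta^2$. We apply the identity
\[
\frac{X^2}{2Q}+\frac Q2=uX+\frac{Q(1-u^2)}2+\frac{(X-Qu)^2}{2Q}
\]
before and after the update, with the same $u$. Since $Q'\ge Q$, the first two terms of $\Psi$ increase by at most
\[
\alpha us+\frac{\alpha r(1-u^2)}2+\frac{\rho\bar\alpha^2\delta^2}{2Q}\le\alpha us+\alpha\mu+\frac{\rho P\delta^2}2 .
\]
Here we used $1-u^2\le2(1-|u|)$ and Step 1. Next, $Z=P\hat s$, $Z'=P(\hat s+\rho\delta)$ and $P'\ge P$, so the last term of $\Psi$ increases by at most $\rho P\hat s\delta+\rho P\delta^2/2$. The total increase is at most
\[
\alpha us+\rho P\delta(\hat s+\delta)+\alpha\mu=\alpha vs+\alpha\mu .
\]
This proves \eqref{e.pot}.

\emph{Step 4: the second inequality.} Initially $\Psi=5$, and at the end $\Psi\ge|X|=|\sum\alpha s|$. Moreover $\alpha\mu\le6(k+1)/k\le7.5$. Summing \eqref{e.pot} gives $\sum\alpha vs\ge|\sum\alpha s|-5-22.5\,T$, which implies the claim.
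\end{proof}

\subsubsection{General Case}
\begin{proof}[Proof of Theorem~\ref{thm.upper}]
By the definition of $g_i$ and $b_i$, we have $g_i+b_i\ip{\vv p_t}{\phi_i}=\sum_j\nu_{ij}v_t^{ij}(s_t^{ij})$. Theorem~\ref{thm.kkt} therefore gives
\begin{gather}
\frac{\alpha_t}n\sum_{i,j}\nu_{ij}\,v_t^{ij}(s_t^{ij})\,\phi_i=-\lambda\vv p_t,\label{e.stat}\\
\|\vv p_t\|\le\Delta\ \text{ in every round},\qquad\|\vv p_t\|\ge\Delta/2\ \text{ in damped rounds}.\label{e.long}
\end{gather}
Together with $0<\alpha_t\le\bar\alpha_k$, these are the only properties of the steps that we use.

Fix a kink and let $s^*=(\ip{\theta^*}{\phi_i}-c_{ij})/\Delta$, so that $\Delta|s^*|\le2B$. Lemma~\ref{lem.kink} gives
\[
\sum_t\alpha_tv_t(s_t)(s_t-s^*)\ge\Big|\sum_t\alpha_ts_t\Big|-(A+30)|s^*|-28\,T .
\]
After multiplication by $\Delta$, this implies
\[
\sum_t\alpha_tv_t(s_t)\ip{\theta_t-\theta^*}{\phi_i}\ge A\big(|\ip{\bar\theta}{\phi_i}-c_{ij}|-|\ip{\theta^*}{\phi_i}-c_{ij}|\big)-60B-112B\sqrt T .
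\]
Put $E=172\,GB\sqrt T$, so that $\lambda=2E/B^2$, and let $\widetilde\cL$ be the objective formed from the losses $\tilde l_i$. We multiply the last inequality by $\nu_{ij}/n$, sum over all kinks, and use \eqref{e.stat}. The result is
\[
A\big(\widetilde\cL(\bar\theta)-\widetilde\cL(\theta^*)\big)\le E-\lambda\sum_t\ip{\vv p_t}{\theta_t-\theta^*}.
\]
Since $2\ip{\vv p_t}{\theta_t-\theta^*}=\|\theta_t-\theta^*\|^2-\|\theta_{t-1}-\theta^*\|^2+\|\vv p_t\|^2$, the sum telescopes, and
\begin{equation}
\label{e.master}
A\big(\widetilde\cL(\bar\theta)-\widetilde\cL(\theta^*)\big)\le E\Big(2-\frac1{B^2}\sum_t\|\vv p_t\|^2\Big).
\end{equation}

If at least $T/2$ rounds are damped, then \eqref{e.long} gives $\sum_t\|\vv p_t\|^2\ge T\Delta^2/8=2B^2$, and the right side of \eqref{e.master} is at most zero. Otherwise the number $K$ of full rounds exceeds $T/2$, and $A\ge\sum_{k=1}^Kk^2/2\ge T^3/48$. In both cases
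\[
\widetilde\cL(\bar\theta)-\widetilde\cL(\theta^*)\le\frac{96E}{T^3}=16512\,\frac{GB}{T^{5/2}} .
\]
By \eqref{e.approx}, passing from $\widetilde\cL$ to $\cL$ adds at most $GBT^{-5/2}$.
\end{proof}

The proof is unchanged if the factors $1/n$ are replaced by any probability weights on the instances.

\subsection{Lower Bound}
\begin{theorem}[Optimality]
\label{thm.lower}
For every $T\ge1$ and $B>0$ there are $n=6750\,T^3$ labels with the following property. For every trust-region booster with $T$ rounds, run on the MAE loss with these labels, there are features with $\|\phi_i\|\le1$ and a vector $\theta^*$ with $\|\theta^*\|\le B$ such that the output $\hat\theta$ satisfies
\[
\cL(\hat\theta)-\cL(\theta^*)\ge10^{-4}\,\frac B{T^{5/2}} .
\]
\end{theorem}

Scaling the loss gives the same statement with a factor $G$. The proof hides a subspace $V\subseteq\R^N$. A \emph{query} is a triple $(\vv g,\vv w,\Delta)$ with $\vv g\in\R^N$, $\vv w\in(0,\infty)^N$ and $0<\Delta\le\infty$. Its \emph{answer} is the unique solution of
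\begin{equation}
\label{e.query}
\min_{\vv f\in V,\ \|\vv f\|\le\Delta}\ \ip{\vv g}{\vv f}+\frac12\sum_iw_if_i^2 .
\end{equation}
The next lemma shows that $V$ can contain a nonzero nonnegative vector while all answers are orthogonal to a positive vector. We write $\vv 1$ for the all-ones vector, $\vv 1_i$ for the $i$th coordinate vector, and $\Pi_V$ for the orthogonal projection onto $V$.

\begin{lemma}
\label{lem.adv}
Let $N=2250\,T^3$. For every deterministic procedure that makes $T$ queries, there are a subspace $V\subseteq\R^N$ and vectors $\vv a\in[1,3]^N$ and $\vv e\in V\cap[0,1]^N$ such that $\sum_ie_i=T$, $a_i=1$ whenever $e_i>0$, and all $T$ answers are orthogonal to $\vv a$.
\end{lemma}

\begin{proof}
\emph{Step 1: the plan.} Split the coordinates into blocks $I_1,\dots,I_T$ of size $2250\,T^2$. After seeing query $t$ we choose vectors $\vv d_t,\vv e_t,\vv z_t$ supported on $I_t$, and set
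\[
\vv a_t=2\cdot\vv 1+\sum_{s\le t}\vv d_s,\qquad\vv n_t=\vv a_t-\vv z_t,\qquad V_t=\{\vv n_1,\dots,\vv n_t\}^\perp .
\]
We reply with the solution $\vv f_t$ of \eqref{e.query} for the subspace $V_t$. The vectors will satisfy the following conditions.
\begin{enumerate}[(i)]
\item $\|\vv d_t\|_\infty\le1$, the vector $\vv e_t$ is nonnegative with sum $1$, and $\vv d_t=-1$ on the support of $\vv e_t$.
\item $\ip{\vv e_t}{\vv z_t}=2T-t$.
\item $\vv d_t$ and $\vv z_t$ are orthogonal to $\vv f_1,\dots,\vv f_{t-1}$.
\item $\vv z_t$ is orthogonal to $\vv f_t$.
\end{enumerate}
These conditions give the lemma with $V=V_T$, $\vv a=\vv a_T$ and $\vv e=\sum_t\vv e_t$. Indeed, (i) gives the stated properties of the entries, and also $\ip{\vv e}{\vv a_t}=2T-t$. By (ii), $\vv e$ is then orthogonal to every $\vv n_t$, so $\vv e\in V$. Next, $\vv f_t$ is orthogonal to $\vv n_t$ and $\vv z_t$, hence to $\vv a_t$. By (iii) for the later rounds, it is orthogonal to $\vv a_s$ and $\vv n_s$ for all $s>t$. Thus $\vv f_t\perp\vv a$ and $\vv f_t\in V$. Since $V\subseteq V_t$, the reply $\vv f_t$ is the correct answer for $V$.

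\emph{Step 2: fixed vectors in the new block.} Let query $t$ be $(\vv g,\vv w,\Delta)$. Let $S$ consist of $12T$ coordinates of $I_t$ with the largest $w_i$, and split it into sets $S_1,\dots,S_4$ of size $3T$. Choose disjoint sets $D_1,D_2,D_3\subseteq I_t\setminus S$ of size $745\,T^2$. At least one coordinate of $I_t$ is left unused. Lemma~\ref{lem.linalg}(a) and (b) in the Appendix provide the following vectors, all orthogonal to $\vv f_1,\dots,\vv f_{t-1}$.
\begin{itemize}
\item For $m\le3$, a vector $\vv h^m$ supported on $D_m$, with $\|\vv h^m\|_\infty\le1$ and at least $744\,T^2$ entries equal to $\pm1$.
\item For $m\le4$, vectors $\vv d^m,\vv q^m$ supported on $S_m$, with $\|\vv d^m\|_\infty\le1$ and $\|\vv q^m\|^2\le2$, and an index $j_m\in S_m$ at which $\vv d^m$ equals $-1$ and $\vv q^m$ equals $1$.
\end{itemize}

\emph{Step 3: a construction for every multiplier.} The multiplier of the trust region depends on $V_t$, which is not yet chosen. We therefore treat all $\kappa\ge0$ at once. Put $\omega_i=1/(w_i+\kappa)$ and $\ip{\vv x}{\vv y}_\omega=\sum_i\omega_ix_iy_i$. By Lemma~\ref{lem.linalg}(c) there are continuous functions $\zeta(\kappa)\in\R^3$ and $\xi(\kappa)\in\R^4$, with $\|\zeta\|_\infty=1$, $\sum_m\xi_m=0$ and $\|\xi\|_1=2$, such that
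\[
\vv h=\sum_m\zeta_m\vv h^m\qquad\text{and}\qquad\vv q=\sum_m\xi_m\vv q^m
\]
are both $\omega$-orthogonal to $\vv 1$ and to $\vv g$. Write $\xi_m^+=\max(\xi_m,0)$ and define
\[
\vv d_t=\vv h+\sum_m\vv d^m,\qquad\vv e_t=\sum_m\xi_m^+\vv 1_{j_m},\qquad\vv z_t=\tau\vv q+\eta\vv h,\qquad\tau=\frac{2T-t}{\ip{\vv e_t}{\vv q}} .
\]
At most three of the $\xi_m$ are positive, and these sum to $1$. Hence $\ip{\vv e_t}{\vv q}=\sum_m(\xi_m^+)^2\ge1/3$ and $0<\tau\le6T$. Conditions (i)--(iii) hold for every $\eta\in\R$.

We choose $\eta$ so that $\ip{\vv z_t}{\vv d_t-\vv z_t}_\omega=0$. Since $\vv h$ vanishes on $S$, this equation is
\[
\eta(1-\eta)=R,\qquad R=\frac{\tau^2\ip{\vv q}{\vv q}_\omega-\tau\ip{\vv q}{\vv d_t}_\omega}{\ip{\vv h}{\vv h}_\omega}.
\]
Let $\omega^*=\max_{i\in S}\omega_i$. By the choice of $S$, we have $\omega_i\ge\omega^*$ on the sets $D_m$, so the denominator is at least $744\,T^2\omega^*$. Also $\|\vv q\|^2\le2\sum_m\xi_m^2\le4$, so the numerator is at most
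\[
\omega^*\big(4\tau^2+2\tau\sqrt{12T}\big)\le186\,T^2\omega^* .
\]
Thus $R\le1/4$, and $\eta=\frac12+\sqrt{\frac14-R}$ is a solution that is continuous in $\kappa$.

Let $V_t(\kappa)$ be the resulting subspace, and let $\vv f(\kappa)$ minimize $\ip{\vv g}{\vv f}+\frac12\sum_i(w_i+\kappa)f_i^2$ over it. Then $f_i(\kappa)=\omega_i(v_i-g_i)$, where $\vv v$ is a linear combination of $\vv n_1,\dots,\vv n_t$. On $I_t$, the vectors $\vv n_1,\dots,\vv n_{t-1}$ equal $2\cdot\vv 1$, and $\vv n_t$ equals $2\cdot\vv 1+\vv d_t-\vv z_t$. Since $\vv z_t$ is $\omega$-orthogonal to $\vv 1$, $\vv g$ and $\vv d_t-\vv z_t$, we obtain $\ip{\vv z_t}{\vv f(\kappa)}=0$.

\emph{Step 4: the choice of the multiplier.} The vector $\vv n_t$ is not constant on $I_t$, because it equals $2$ at an unused coordinate while $\ip{\vv e_t}{\vv n_t}=1-(2T-t)\le0$. So it lies outside the span of $\vv n_1,\dots,\vv n_{t-1}$ for every $\kappa$. Hence $V_t(\kappa)$ and $\vv f(\kappa)$ are continuous in $\kappa$. Optimality of $\vv f=\vv f(\kappa)$ gives $\sum_i(w_i+\kappa)f_i^2=-\ip{\vv g}{\vv f}$, so $\|\vv f(\kappa)\|\le\|\vv g\|/\kappa$ for $\kappa>0$.

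If $\|\vv f(0)\|\le\Delta$, take $\kappa=0$. Otherwise the intermediate value theorem gives a $\kappa$ with $\|\vv f(\kappa)\|=\Delta$. Fix all vectors at this $\kappa$. By Theorem~\ref{thm.kkt} applied within $V_t=V_t(\kappa)$, we have $\vv f_t=\vv f(\kappa)$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Let $Y>0$. For each of the $N$ coordinates we create three instances with the same features and with labels $0,Y,Y$, so that $n=3N$. Their total loss at a prediction $x$ is $\psi(x)=|x|+2|x-Y|$.

Let $V,\vv a,\vv e$ be as in Lemma~\ref{lem.adv}. The subdifferential of $\psi$ at $0$ is $[-3,-1]$, and $-1$ is a subgradient at every point of $[0,Y]$. Hence $-a_i$ is a subgradient at $Ye_i$ for every $i$. Every $\vv F$ in the span of the answers is orthogonal to $\vv a$, and so
\begin{equation}
\label{e.gap}
\frac1n\sum_{i=1}^N\big(\psi(F_i)-\psi(Ye_i)\big)\ge-\frac1n\ip{\vv a}{\vv F-Y\vv e}=\frac{YT}n=\frac Y{6750\,T^2}.
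\end{equation}

Now let $Y=B/\sqrt T$ and use the features $\phi_i=\Pi_V\vv 1_i$, which have norm at most $1$. A parameter $\vv p$ has fitted values $\Pi_V\vv p$. Since $\beta>0$, the solution of \eqref{e.sub} lies in $V$ and equals its own vector of fitted values. A round is thus a query \eqref{e.query}: the coefficients of the three copies of a coordinate are added and divided by $n$, and $\beta$ is added to every curvature. So Lemma~\ref{lem.adv} applies to the booster. The comparator $\theta^*=Y\vv e$ has fitted values $Y\vv e$, and $\|\theta^*\|^2\le Y^2T=B^2$. The theorem follows from \eqref{e.gap}.
\end{proof}

\subsection{Discussions on the Hessian and the Trust Region}
Algorithm~\ref{alg.main} uses both instance-wise curvature and control of the norm of the step. Neither is enough alone.

\begin{theorem}
\label{thm.both}
For each booster of the following two kinds, there is an MAE problem with $\|\phi_i\|\le1$ and $\|\theta^*\|\le B$ on which its output after $T$ rounds satisfies the stated bound.
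\begin{enumerate}[(a)]
\item If it takes pure Newton steps, that is, minimum-norm solutions of \eqref{e.sub} with $\beta=0$, $\Delta=\infty$ and arbitrary $b_i>0$, then $\cL(\hat\theta)-\cL(\theta^*)\ge10^{-4}B/T^2$.
\item If it uses $b_1=\dots=b_n$ in every round, then $\cL(\hat\theta)-\cL(\theta^*)\ge B/(13\,T^{3/2})$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. On MAE, the coefficients used by TRBoost fall under (b), since the second derivative vanishes and the damping is the same for all instances. The quadratic term can therefore change the exponent of convergence even for a loss whose true Hessian carries no information.

\subsection{Applications}
The first application covers the standard objective of the support vector machine.

\begin{corollary}
\label{cor.ridge}
Let $\sigma>0$ and $0<\varepsilon\le G^2/\sigma$. The function $\cL_\sigma(\theta)=\cL(\theta)+\frac\sigma2\|\theta\|^2$ can be minimized to accuracy $\varepsilon$ in $O\big((G^2/(\sigma\varepsilon))^{1/5}\big)$ rounds. This order is optimal for trust-region boosters on convex $G$-Lipschitz losses.
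\end{corollary}

\begin{proof}
Start Algorithm~\ref{alg.main} at a point $\theta_0$ with $\|\theta_0-\theta^*\|\le B$, and center the grid of instance $i$ at $\ip{\theta_0}{\phi_i}$. Add $\frac\sigma2\|\theta_{t-1}+\vv p\|^2$ to the subproblem, and keep $\alpha_t=\lambda/(\lambda/\bar\alpha_k+\kappa_t)$. The subproblem still has the form \eqref{e.sub}, because the optimality conditions express every iterate as a known linear combination of the $\phi_i$. The left side of \eqref{e.stat} gains the term $\alpha_t\sigma\theta_t$. By convexity,
\[
\sum_t\alpha_t\sigma\ip{\theta_t}{\theta_t-\theta^*}\ge\frac{A\sigma}2\big(\|\bar\theta\|^2-\|\theta^*\|^2\big).
\]
Hence Theorem~\ref{thm.upper} holds for $\cL_\sigma$.

A point with excess at most $\varepsilon'$ is within $B=\sqrt{2\varepsilon'/\sigma}$ of the minimizer. A restart with $O((G^2/(\sigma\varepsilon'))^{1/5})$ rounds therefore reduces the excess to $\varepsilon'/2$. The excess at $\vv 0$ is at most $G^2/(2\sigma)$, and the costs of the restarts form a geometric series.

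Conversely, let $B=\sqrt{\varepsilon/\sigma}$. An $\varepsilon$-minimizer $\hat\theta$ of $\cL_\sigma$ satisfies $\cL(\hat\theta)\le\cL(\theta^*)+3\varepsilon/2$ whenever $\|\theta^*\|\le B$. Theorem~\ref{thm.lower} then gives the lower bound.
\end{proof}

\citet{long2013} learn halfspaces of margin $\gamma$ in parallel time $\widetilde O(1/\gamma)$, and the method of \citet{carmon2020} can be used to lower the exponent to $2/3$. The next result lowers it to $2/5$. We count arithmetic operations, comparisons and square roots at unit cost.

\begin{corollary}
\label{cor.parallel}
Suppose that $y_i\in\{\pm1\}$ and that some unit vector $\theta$ satisfies $y_i\ip{\theta}{\phi_i}\ge\gamma$ for all $i$. A majority vote of $O(\log n)$ halfspaces that classifies all instances correctly can be computed with $\operatorname{poly}(n,d,1/\gamma)$ processors in parallel time $\gamma^{-2/5}\operatorname{polylog}(nd/\gamma)$.
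\end{corollary}

\begin{proof}
Under any probability weights on the instances, the hinge loss vanishes at a vector of norm $B=1/\gamma$. By Theorem~\ref{thm.upper}, $T=O(\gamma^{-2/5})$ rounds give weighted hinge loss at most $1/4$, and hence weighted error at most $1/4$. AdaBoost \citep{freund1997} with a fixed step needs $O(\log n)$ such calls.

It remains to carry out one round. Let $\vv p(\alpha)$ solve \eqref{e.sub} with $\beta=\lambda/\alpha$ and no constraint. This is a linear system, which can be solved in parallel time $O(\log^2d)$ once it is formed \citep{csanky1976}. We have $\|\vv p(\alpha)\|\le\alpha\max_i|g_i|/\lambda$. Every kink has $|\hat s|\le3$ and $P=O(T^3)$, so $\bar\alpha_k|g_i|=O(GT^3)$. Since $\lambda\Delta=1376\,G$, there is a $J=O(\log 2T)$ with $\|\vv p(2^{-J}\bar\alpha_k)\|\le\Delta$.

Compute $\vv p(2^{-j}\bar\alpha_k)$ for $0\le j\le J$ in parallel, and let $\alpha_t$ be the largest of these weights whose step has norm at most $\Delta$. Diagonalizing the quadratic term shows that $\|\vv p(\alpha)\|\ge\|\vv p(2\alpha)\|/2$. Hence \eqref{e.stat} and \eqref{e.long} hold, and the proof of Theorem~\ref{thm.upper} applies.
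\end{proof}

The same argument shows that each trust-region subproblem of Algorithm~\ref{alg.main} can be replaced by $O(\log 2T)$ weighted ridge regressions.

\section{Conclusions and Future Work}
We have shown that the optimal rate of trust-region boosting on convex Lipschitz losses is $\Theta(GB/T^{5/2})$, and that it requires both the curvature and the trust region. In particular, the training loss reaches the statistical accuracy $GB/\sqrt n$ after $O(n^{1/5})$ rounds.

Several questions remain. Our learners are exact fits over a fixed feature map, and the results do not cover greedily grown trees. The lower bounds hold for deterministic boosters that reach the features only through \eqref{e.sub}, so randomization or direct access to the features might give a better exponent. The optimal rate for smooth losses is also not determined here. Finally, our constants are large and we report no experiments, so the practical value of the algorithm is still to be tested.

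\appendix
\section{Related Theory}
\subsection{Facts from Linear Algebra}
\begin{lemma}
\label{lem.linalg}
Let $U\subseteq\R^M$ be a subspace of codimension at most $c$.
\begin{enumerate}[(a)]
\item $U$ contains a vector in $[-1,1]^M$ with at least $M-c$ entries equal to $\pm1$.
\item If $M>3c$, there are $\vv d,\vv q\in U$ and an index $j$ with $\|\vv d\|_\infty\le1$, $d_j=-1$, $q_j=1$ and $\|\vv q\|^2\le2$.
\item Consider a homogeneous linear system with fewer equations than unknowns, whose coefficients are rational functions of $\kappa$ without poles in $[0,\infty)$. It has a solution that is continuous and nonzero on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a vertex of $U\cap[-1,1]^M$. If more than $c$ of its entries lay in $(-1,1)$, then $U$ would contain a nonzero vector supported on these entries. We could move along it in both directions, which is impossible at a vertex.

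(b) Let $\Pi=\Pi_U$. Since $\sum_j(1-\Pi_{jj})\le c$, at most $2c$ indices have $\Pi_{jj}<1/2$. So there is an index $j$ with $\Pi_{jj}\ge1/2$ at which the vector from (a) equals $\pm1$. Let $\vv d$ be that vector or its negative, and let $\vv q=\Pi\vv 1_j/\Pi_{jj}$. Then $\|\vv q\|^2=1/\Pi_{jj}\le2$.

(c) There is a nonzero solution over the field of rational functions. Clear its denominators and divide by the greatest common divisor of its entries. The entries are then polynomials with no common zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.both}}
(a) Use the instances from the proof of Theorem~\ref{thm.lower}, with $Y=B/\sqrt2$. Treat each round as a query \eqref{e.query} with $\Delta=\infty$, answer it by Lemma~\ref{lem.adv}, and return the learner $(0,\sqrt2\,\vv f_t)\in\R^{1+N}$. Let $U$ be the span of the answers, and define
\[
\phi_i=(e_i,\Pi_U\vv 1_i)/\sqrt2 ,
\]
so that $\|\phi_i\|\le1$. The possible vectors of fitted values form the space $U+\R\vv e$, which lies between $U$ and $V$. Hence $\vv f_t$ is the correct vector of fitted values. Since $\ip{\vv a}{\vv e}\ne0$, we have $\vv e\notin U$, so the returned learner is the solution of minimum norm. The comparator $\theta^*=(B,\vv 0)$ has fitted values $Y\vv e$, and \eqref{e.gap} gives the bound.

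\medskip\noindent(b) Put $M=T+1$ and $Y=B/\sqrt{2T+1}$. Take a block $I_0$ of $M$ instances and, for each $t\le T$, blocks $I_t$ and $K_t$ of $3M$ instances, so that $n=M(6T+1)$. The label is $Y$ on $I_0,\dots,I_T$ and $0$ on $K_1,\dots,K_T$. The features will be $\phi_i=\sqrt M\,\Pi_V\vv 1_i$ for a subspace $V\subseteq\R^n$. When all $b_i$ are equal, the solution of \eqref{e.sub} is a multiple of $\Pi_V\vv g$ and is determined by it, where $\vv g=(g_i)$. So it is enough to specify these projections.

Let $\vv g_t$ be the vector chosen in round $t$. By Lemma~\ref{lem.linalg}(a) and rescaling, there are vectors $\vv d_t$ supported on $I_t$ and $\vv e_t$ supported on $K_t$, with entries in $[-1,1]$ and squared norm exactly $2M$, that are orthogonal to $\vv 1,\vv g_1,\dots,\vv g_t$. Write $\vv 1_I$ for the indicator of a set $I$, and put
\[
\vv c_t=\vv 1_{I_0}+\sum_{s<t}\vv d_s+\frac{\vv d_t+\vv e_t}2,\qquad U_t=\operatorname{span}(\vv c_1,\dots,\vv c_t).
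\]
We answer as if $\Pi_V\vv g_t=\Pi_{U_t}\vv g_t$. At the end we set $\vv a=\vv 1_{I_0}+\sum_t\vv d_t$ and $V=U_T+\R\vv a$.

The answers are correct. Indeed, $V$ is contained in the span of $U_t$, the vector $\vv d_t-\vv e_t$, and the vectors $\vv d_s,\vv e_s$ with $s>t$. All of these additional vectors are orthogonal to both $U_t$ and $\vv g_t$.

The space $V$ also lies in the span of the vectors $\vv 1_{I_0},\vv d_t,\vv e_t$. These have disjoint supports, entries in $[-1,1]$ and squared norms at least $M$, so $\|\phi_i\|\le1$. The comparator $\theta^*=Y\vv a/\sqrt M$ has norm $B$ and fitted values $Y\vv a$. The vector
\[
\vv u=-\vv 1_{I_0\cup\dots\cup I_T}+\sum_t\vv e_t
\]
is a subgradient of the total absolute error at $Y\vv a$. It satisfies $\ip{\vv u}{\vv c_t}=-M+M=0$ for every $t$, and $\ip{\vv u}{\vv a}=-M$. The fitted values of the output lie in $U_T$. Therefore
\[
\cL(\hat\theta)-\cL(\theta^*)\ge\frac{YM}n=\frac B{(6T+1)\sqrt{2T+1}}\ge\frac B{13\,T^{3/2}} .
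\]
This completes the proof.

\begin{thebibliography}{99}
\bibitem[Adil et al.(2024)]{adil2024} Adil, D., Bullins, B., Jambulapati, A., Sidford, A. (2024). Convex optimization with $p$-norm oracles. arXiv:2410.24158.
\bibitem[Beck and Fiala(1981)]{beck1981} Beck, J., Fiala, T. (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1--8.
\bibitem[Bullins(2020)]{bullins2020} Bullins, B. (2020). Highly smooth minimization of non-smooth problems. \emph{COLT}.
\bibitem[Carmon et al.(2020)]{carmon2020} Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y.T., Sidford, A., Tian, K. (2020). Acceleration with a ball optimization oracle. \emph{NeurIPS}.
\bibitem[Chambolle and Pock(2011)]{chambolle2011} Chambolle, A., Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{Journal of Mathematical Imaging and Vision}, 40, 120--145.
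\bibitem[Chen and Guestrin(2016)]{chen2016} Chen, T., Guestrin, C. (2016). XGBoost: A scalable tree boosting system. \emph{KDD}.
\bibitem[Chowdhary et al.(2026)]{chowdhary2026} Chowdhary, A., Newman, E., Verma, D. (2026). Boost like a (Var)Pro: Trust-region gradient boosting via variable projection. arXiv:2603.23658.
\bibitem[Csanky(1976)]{csanky1976} Csanky, L. (1976). Fast parallel matrix inversion algorithms. \emph{SIAM Journal on Computing}, 5, 618--623.
\bibitem[Ene and Vladu(2019)]{ene2019} Ene, A., Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.
\bibitem[Freund and Schapire(1997)]{freund1997} Freund, Y., Schapire, R.E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55, 119--139.
\bibitem[Friedman(2001)]{friedman2001} Friedman, J.H. (2001). Greedy function approximation: A gradient boosting machine. \emph{Annals of Statistics}, 29, 1189--1232.
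\bibitem[Friedman et al.(2000)]{friedman2000} Friedman, J., Hastie, T., Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. \emph{Annals of Statistics}, 28, 337--407.
\bibitem[Grubb and Bagnell(2011)]{grubb2011} Grubb, A., Bagnell, J.A. (2011). Generalized boosting algorithms for convex optimization. arXiv:1105.2054.
\bibitem[Jambulapati et al.(2022)]{jambulapati2022} Jambulapati, A., Liu, Y.P., Sidford, A. (2022). Improved iteration complexities for overconstrained $p$-norm regression. \emph{STOC}. arXiv:2111.01848.
\bibitem[Lee and Sidford(2014)]{lee2014} Lee, Y.T., Sidford, A. (2014). Path finding methods for linear programming. \emph{FOCS}.
\bibitem[Long and Servedio(2013)]{long2013} Long, P.M., Servedio, R.A. (2013). Algorithms and hardness results for parallel large margin learning. \emph{Journal of Machine Learning Research}, 14.
\bibitem[Lu et al.(2020)]{lu2020} Lu, H., Karimireddy, S.P., Ponomareva, N., Mirrokni, V. (2020). Accelerating gradient boosting machines. \emph{AISTATS}.
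\bibitem[Luo et al.(2022)]{luo2022} Luo, J., Wei, Z., Man, J., Xu, S. (2022). TRBoost: A generic gradient boosting machine based on trust-region method. arXiv:2209.13791.
\bibitem[McMahan and Streeter(2010)]{mcmahan2010} McMahan, H.B., Streeter, M. (2010). Adaptive bound optimization for online convex optimization. \emph{COLT}.
\bibitem[Monteiro and Svaiter(2013)]{monteiro2013} Monteiro, R.D.C., Svaiter, B.F. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM Journal on Optimization}, 23, 1092--1125.
\bibitem[Mor\'e and Sorensen(1983)]{more1983} Mor\'e, J.J., Sorensen, D.C. (1983). Computing a trust region step. \emph{SIAM Journal on Scientific and Statistical Computing}, 4, 553--572.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} Nemirovski, A.S., Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
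\bibitem[Nesterov(2005)]{nesterov2005} Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103, 127--152.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin2013} Rakhlin, A., Sridharan, K. (2013). Optimization, learning, and games with predictable sequences. \emph{NeurIPS}.
\bibitem[Sigrist(2021)]{sigrist2021} Sigrist, F. (2021). Gradient and Newton boosting for classification and regression. \emph{Expert Systems with Applications}, 167, 114080.
\bibitem[Sun et al.(2014)]{sun2014} Sun, P., Zhang, T., Zhou, J. (2014). A convergence rate analysis for LogitBoost, MART and their variant. \emph{ICML}.
\bibitem[Zozoulenko et al.(2026)]{zozoulenko2026} Zozoulenko, N., Falkowski, D., Cass, T., Gonon, L. (2026). Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581.
\end{thebibliography}

\end{document}
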